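# Sharp generalization bounds for the local worst-case risk in perturbation multi-dividing ontology learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Zhou bound the Wasserstein local worst-case risk of a multi-dividing ontology function by an empirical quantity plus a remainder of order $n^{-1/2}$, whenever the function space has a finite entropy integral. We show that this bound is false, and we find the correct remainder for every totally bounded space of continuous functions. Suppose that each of $k$ rates supplies $n$ independent samples, and that the loss is bounded and Lipschitz in the ontology function. In the worst case over such losses and over distributions, the remainder has order $k^2(\psi(kn)+n^{-1/2})$, where $\psi$ is the covering bound at a single scale. For fixed $k$, the order $n^{-1/2}$ is therefore guaranteed only for finite spaces, and a bounded entropy integral guarantees only $n^{-1/4}$. When $\psi(kn)$ is the dominant term, the lower bound applies to every learning algorithm. The order $n^{-1/4}$ already occurs for a weighted hinge loss.

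**Keywords:** Ontology, multi-dividing learning, local worst-case risk, metric entropy, lower bound.

**2020 MSC:** 68Q32, 68T05.

## 1. Introduction

An ontology stores concepts as the vertices of a graph. Ontology learning looks for a real function $f$ on the vertices whose differences measure how dissimilar two concepts are. When the graph is a tree, the multi-dividing approach groups the vertices into $k$ ordered rates and asks $f$ to score each rate above all later ones.

Gao and Farahani [6] proved generalization bounds for this approach with convex losses. Gao et al. [7] studied a partial version, and Zhu and Hua [19] treated the two-sample setting. Gao and Zhou [8] allowed the first vertex of each pair to be perturbed. They pass to the local worst-case risk, in which the distribution of that vertex ranges over a Wasserstein ball. They then state a dimension-free bound whose remainder has order $n^{-1/2}$ and is controlled by an entropy integral.

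For losses of a single observation, bounds of this kind are well established. Lee and Raginsky [11] proved an entropy-integral bound for the local worst-case risk, and Tu et al. [16] applied their method to adversarial learning. R. Gao [5] and Le and Malick [10] obtained further guarantees for Wasserstein robust models. Mo et al. [13] studied adversarial ranking with two classes.

A pairwise problem has a second sample, which enters the objective that the perturbation maximizes. An empirical maximum overestimates the true maximum on average (see Mak et al. [12]), and Bei and Wu [1] recently bounded this effect for sampled constraint problems. A generalization bound needs control of underestimation instead, uniformly in $f$. Ozdaglar et al. [14] showed that algorithmic stability alone does not control the worst-case risk of a min-max learner. We know of no earlier lower bound for the underestimation in terms of the entropy of the function space.

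This paper determines how far the bound of [8] can be taken, for independent samples and bounded losses that are Lipschitz in $f$.

- For equal sample sizes, we find the optimal remainder up to absolute constants, for every function space and all $k$ and $n$ (Corollary 4.3). It is the bound given by a single covering, so chaining cannot improve it. The worst-case loss may depend on $k$ and $n$.
- Whenever this remainder exceeds a constant multiple of $k^2n^{-1/2}$, no learning algorithm avoids it (Theorem 4.2).
- For two rates, bounded diameter, bounded Lipschitz constants and a bounded entropy integral, the optimal remainder in dimension $d$ is $\min\{\sqrt{d/n},\,n^{-1/4}\}$, once $d$ and $n$ exceed a constant. A weighted hinge loss on a convex function space attains it (Corollary 4.5).
- One fixed problem with a finite entropy integral can need a remainder of order $n^{-1/4}(\log n)^{-\beta}$ for all large $n$ if and only if $\beta>1/2$ (Theorem 4.6).

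All the slow rates have the same cause. A small change of $f$ can move the best perturbation a long way, to a place where the sampling noise is unrelated.

Section 2 describes the model. Section 3 introduces the quantities to be bounded and three lemmas. Section 4 contains the theorems and proofs, and Section 5 discusses their scope.

## 2. Setting

Throughout, $c$ and $C$ denote positive constants, absolute unless stated otherwise, and $\asymp$ denotes equality up to such constants.

### 2.1. Standard multi-dividing ontology learning

Fix a norm on $\mathbb R^d$ with closed unit ball $\mathcal B$. The vertex space $V\subset\mathbb R^d$ is compact. To have room for examples we assume $4\mathcal B\subseteq V$; the upper bounds do not use this.

There are $k\ge2$ rates and $K=k(k-1)/2$ pairs of rates. Rate $a$ has distribution $\mathcal D^a$ and sample $v_1^a,\dots,v_{n_a}^a$, with empirical distribution $\widehat{\mathcal D}^a$. All sample points are independent.

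The function space $\mathcal F$ is a nonempty totally bounded subset of $C(V)$ with the supremum norm. A loss $l(f,v,v')$ is *admissible* if, for $f,f'\in\mathcal F$, it takes values in $[0,1]$, is upper semicontinuous in $(v,v')$, and satisfies
$$|l(f,v,v')-l(f',v,v')|\le\|f-f'\|_\infty .$$
These are the hypotheses of [8], normalized, apart from their condition (3.5). That condition holds if for each $f$ and $v$ there is a finite $\lambda$ with
$$l(f,\tilde v,v')-l(f,v,v')\le\lambda\|\tilde v-v\|\qquad\text{for all }\tilde v,v'\in V. \tag{2.1}$$
Our upper bounds do not need (2.1), and all our examples satisfy it.

If the members of $\mathcal F$ are bounded by $1/2$ and $w:V^2\to[0,1]$ is continuous, then the *weighted hinge loss*
$$l(f,v,v')=\tfrac12\,w(v,v')\,\bigl(1-f(v)+f(v')\bigr)_+ \tag{2.2}$$
is admissible. For any loss, we write
$$\widehat g^{\,b}_f(v)=\frac1{n_b}\sum_{j=1}^{n_b}l(f,v,v_j^b),\qquad \widehat R_0(f)=\sum_{a<b}\frac1{n_a}\sum_{i=1}^{n_a}\widehat g^{\,b}_f(v_i^a).$$
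Thus $\widehat R_0$ is the unperturbed empirical risk.

### 2.2. Perturbation multi-dividing ontology learning

Rescale the norm so that the perturbation radius is $1$. For $1\le p\le\infty$, let $W_p$ be the Wasserstein distance between distributions on $V$, and put
$$r_f(P,P')=\sup_{Q:\,W_p(Q,P)\le1}\iint l(f,v,v')\,dQ(v)\,dP'(v').$$
The *local worst-case risk* and its empirical version are
$$R_p(f)=\sum_{a<b}r_f(\mathcal D^a,\mathcal D^b),\qquad \widehat R_p(f)=\sum_{a<b}r_f(\widehat{\mathcal D}^a,\widehat{\mathcal D}^b).$$
The analysis in [8] uses $p=1$. That paper also considers the risk
$$R^{per}(f)=\sum_{a<b}\mathbb E\max_{v\in V,\ \|v-v^a\|\le1}l(f,v,v^b),$$
where $v^a\sim\mathcal D^a$ and $v^b\sim\mathcal D^b$ are independent, and the perturbation may depend on the partner $v^b$. Clearly $R_\infty\le R_p\le R_1$ and $R_\infty\le R^{per}$. We therefore prove the slow rates for $R_\infty$.

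## 3. Preliminaries

### 3.1. Concepts and remarks

The penalty of [8] is $\chi_1(f)=\sum_{a<b}\lambda^{a,b}(f)$, where
$$\lambda^{a,b}(f)=\max_{i\le n_a}\ \sup_{v\ne v_i^a}\frac{\bigl(\widehat g^{\,b}_f(v)-\widehat g^{\,b}_f(v_i^a)\bigr)_+}{\|v-v_i^a\|}.$$
Put $U(f)=\widehat R_0(f)+\chi_1(f)$. Integrating over a coupling shows that $\widehat R_p\le\widehat R_1\le U$. The quantity we study is the *generalization gap*
$$\Gamma_p=\sup_{f\in\mathcal F}\bigl(R_p(f)-\widehat R_p(f)\bigr)_+\ \ge\ \sup_{f\in\mathcal F}\bigl(R_\infty(f)-U(f)\bigr). \tag{3.1}$$

Let $\mathcal N(\varepsilon)$ be the least number of closed $\varepsilon$-balls centred in $\mathcal F$ that cover $\mathcal F$. Define
$$H(\varepsilon)=\log\mathcal N(\varepsilon),\qquad \mathcal C=\mathcal C(\mathcal F)=\int_0^\infty\sqrt{H(\varepsilon)}\,d\varepsilon,$$
$$\psi(N)=\min\Bigl\{1,\ \inf_{\varepsilon>0}\Bigl(\varepsilon+\sqrt{\frac{1+H(\varepsilon)}{N}}\Bigr)\Bigr\}.$$
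The function $\psi$ is the critical radius familiar from density estimation (see Yang and Barron [18]). It is nonincreasing. Since $\varepsilon\sqrt{H(\varepsilon)}\le\mathcal C$, we have
$$\psi(N)\le2\sqrt{\mathcal C}\,N^{-1/4}+N^{-1/2}. \tag{3.2}$$
The definition also gives
$$0<\varepsilon\le\psi(N)/2\quad\Longrightarrow\quad1+H(\varepsilon)\ge N\varepsilon^2. \tag{3.3}$$

We read the equality signs in [8, Theorems 4.1 and 4.2] as inequalities, as in their proofs. When every $n_a=n$, those theorems imply that with probability $1-\delta$, for all $f\in\mathcal F$,
$$R^{per}(f)\le U(f)+CK\,\frac{\mathcal C+\operatorname{diam}V+\sqrt{\log(1/\delta)}}{\sqrt n}. \tag{3.4}$$
The proof in [8] proceeds by bounding $\Gamma_1$ by the same remainder.

Two steps of that proof are not justified. First, the transport map in [8, (3.1)] depends on the partner, so the perturbed pair need not have a product distribution. Second, the maximizer $v^{a,b,*}$ depends on $f$, but it is held fixed when the Rademacher bound [8, (3.7)] is applied. We shall see that the first step can hide an error of constant order, and the second an error of order $n^{-1/4}$.

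### 3.2. Some intermediate results

We use three standard facts [3, 17].

*Bounded differences.* Let $X$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable changes, and let $s^2=\frac14\sum c_i^2$. Then $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2s^2/2}$ for all real $t$; we call $s^2$ the variance factor. Each tail of $X-\mathbb EX$ at distance $x$ is at most $e^{-x^2/(2s^2)}$. For $q$ such functions, $\mathbb E\max_j(\mathbb EX_j-X_j)_+\le s\sqrt{2\log(q+1)}$.

*Dudley's bound.* Suppose a class of $[0,1]$-valued functions has $L_2$ covering numbers at most $M(\varepsilon)$ under every empirical distribution. Then the expected uniform deviation of its means on $n$ independent draws is at most $Cn^{-1/2}\bigl(1+\int_0^1\sqrt{\log M(\varepsilon)}\,d\varepsilon\bigr)$.

*Fano's inequality.* Suppose $q$ laws each have Kullback–Leibler divergence at most $I$ from a common law. Then any rule for identifying a uniformly chosen one errs with probability at least $1-(I+\log2)/\log q$.

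The first lemma handles the sample of the perturbed rate. It follows the duality argument of [11], but uses monotonicity in the multiplier to avoid a diameter term.

**Lemma 3.1.** *Let $\mathcal G$ be a class of upper semicontinuous functions $V\to[0,1]$, and put $\Phi_g(P)=\sup\{\int g\,dQ:W_p(Q,P)\le1\}$. Let $\widehat P$ be the empirical distribution of $n$ independent draws from $P$. Changing one draw changes $\Phi_g(\widehat P)$ by at most $1/n$, and*
$$\mathbb E\sup_{g\in\mathcal G}|\Phi_g(P)-\Phi_g(\widehat P)|\le C\,\frac{1+\mathcal C(\mathcal G)}{\sqrt n}.$$

*Proof.* For $p<\infty$ put $g^\lambda(x)=\sup_{v\in V}\{g(v)-\lambda\|v-x\|^p\}$. Strong duality for upper semicontinuous functions [2, Theorem 1] gives
$$\Phi_g(P)=\inf_{\lambda\ge0}\Bigl\{\lambda+\int g^\lambda\,dP\Bigr\}.$$
For $p=\infty$ the same formula holds if $g^\lambda(x)$ denotes, for every $\lambda$, the maximum of $g$ on $V\cap(x+\mathcal B)$. In both cases $0\le g^\lambda\le1$ and
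$$|\Phi_g(P)-\Phi_g(P')|\le\sup_{\lambda\ge0}\Bigl|\int g^\lambda\,d(P-P')\Bigr|.$$
This proves the first claim.

For fixed $g$, the functions $g^\lambda$ are pointwise ordered. If two of them have empirical means within $\varepsilon^2$, their empirical $L_2$ distance is therefore at most $\varepsilon$. Also $\|g^\lambda-\tilde g^\lambda\|_\infty\le\|g-\tilde g\|_\infty$. Hence an $\varepsilon$-net of $\mathcal G$ with $q$ elements gives an empirical $2\varepsilon$-net of $\{g^\lambda:g\in\mathcal G,\lambda\ge0\}$ with at most $q\lceil\varepsilon^{-2}\rceil$ elements. Dudley's bound finishes the proof. □

The second lemma places finite constructions in $V$. The use of exponentially many separated points to defeat uniform convergence is familiar from stochastic optimization [4, 15].

**Lemma 3.2.** *For every integer $q\ge1$, a ball of radius $1/8$ contains $q$ points at mutual distances at least $\delta=q^{-1/d}/8$. The tents*
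$$T_z(v)=(1-2\|v-z\|/\delta)_+$$
*centred at these points are $16q^{1/d}$-Lipschitz, and at most one of them is nonzero at any $v$.*

*Proof.* The $\delta$-balls around a maximal $\delta$-separated subset cover the ball. By volume, the subset has at least $(8\delta)^{-d}=q$ points. The other claims are immediate. □

Let $B_0$ be the ball of radius $1/8$ about the origin, and let $B_1$ be the ball of radius $1/8$ about a point of norm $3/4$. Every point of $B_0$ is within distance $1$ of every point of $B_1$. It is also at distance more than $1/3$ from the support of every tent centred in $B_1$.

The third lemma is an elementary form of Sudakov minoration. Let $\Omega_m=\{1,\dots,m\}\times\{\pm1\}$. Regard $\tau\in\{\pm1\}^m$ as the function $\tau(i,\xi)=\xi\tau_i$ on $\Omega_m$, which has mean zero under the uniform distribution $P$. Put $\eta=2^{-10}$. Let $\Sigma_m\subseteq\{\pm1\}^m$ be a maximal set that contains $\pm(1,\dots,1)$ and has all Hamming distances greater than $\eta m$.

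**Lemma 3.3.** *Let $n\ge m$ and $u=\sqrt{m/n}$, and let $\widehat P$ denote the mean over $n$ independent uniform points of $\Omega_m$. With probability at least $1-3e^{-m/2048}$, the following hold:*

1. *$|\widehat P\tau|\le2u$ and $\widehat P(\tau\tau')\le1-2\eta+2u$ for all distinct $\tau,\tau'\in\Sigma_m$;*
2. *$\widehat P\sigma\le-u/8$ for some $\sigma\in\Sigma_m$.*

*Proof.* Put $Z_i=\widehat P\{(i,1)\}-\widehat P\{(i,-1)\}$ and
$$X_1=\sum_{\omega\in\Omega_m}|\widehat P\{\omega\}-P\{\omega\}|,\qquad X_2=\sum_i|Z_i|,\qquad X_3=\max_{|I|\le\eta m}\sum_{i\in I}|Z_i|.$$
We have $\mathbb E(nZ_i)^2=n/m$ and $\mathbb E(nZ_i)^4\le n/m+3(n/m)^2\le4(n/m)^2$. Hölder's inequality gives $\mathbb E|nZ_i|\ge\frac12\sqrt{n/m}$, so $\mathbb EX_2\ge u/2$. The Cauchy–Schwarz inequality gives $\mathbb EX_1\le\sqrt2\,u$ and $\mathbb EX_3\le\sqrt\eta\,u=u/32$.

Each $X_j$ changes by at most $2/n$ when one point changes. With the stated probability, therefore, $X_1\le2u$, $X_2\ge u/4$ and $X_3\le u/16$.

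The first claim follows from $X_1\le2u$, since $P\tau=0$ and $P(\tau\tau')\le1-2\eta$. By maximality, some $\sigma\in\Sigma_m$ differs from $(-\operatorname{sign}Z_i)_i$ in at most $\eta m$ places, where $\operatorname{sign}0=1$. For this $\sigma$ we have $\widehat P\sigma=\sum_i\sigma_iZ_i\le-X_2+2X_3\le-u/8$. □

## 4. Main results and proofs

We begin with the upper bounds. Their proofs use standard tools, and the rest of the section shows that they are optimal.

**Theorem 4.1.** *Let $l$ be admissible and $1\le p\le\infty$. Put*
$$N=\frac{k^2}{\sum_{a=1}^kn_a^{-1}},\qquad N'=\frac{k^2}{\sum_{b=2}^kn_b^{-1}},\qquad A=\sum_{a=1}^{k-1}\frac{k-a}{\sqrt{n_a}}.$$
*Then:*

*(a) $\mathbb E\Gamma_p\le2K\psi(N)+CA$.*

*(b) $\mathbb E\Gamma_p\le2K\psi(N')+C(1+\mathcal C)A$.*

*(c) If $l$ is $\Lambda$-Lipschitz in its first vertex, then*
$$\mathbb E\Gamma_p\le Ck\Bigl(\mathcal C+\sqrt{d\log(2+\Lambda\operatorname{diam}V)}\Bigr)\sum_{a=1}^k n_a^{-1/2}.$$

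*Moreover, $\Gamma_p\le\mathbb E\Gamma_p+K\sqrt{2\log(1/\delta)/N}$ with probability at least $1-\delta$.*

*Proof of Theorem 4.1.* Fix $f$. Since $r_f(P,\cdot)$ is a supremum of linear functionals,
$$\mathbb E\,r_f(\mathcal D^a,\widehat{\mathcal D}^b)\ge r_f(\mathcal D^a,\mathcal D^b). \tag{4.1}$$
Condition on the sample of rate $b$ and apply Lemma 3.1 to the single function $\widehat g^{\,b}_f$. Together with (4.1), this gives $\mathbb E\widehat R_p(f)\ge R_p(f)-CA$.

A sample point of rate $a$ occurs in $k-1$ terms of $\widehat R_p(f)$, and changing it changes each by at most $1/n_a$. Hence $\widehat R_p(f)$ and $\Gamma_p$ have variance factor $\frac14(k-1)^2\sum_an_a^{-1}=K^2/N$. This proves the last assertion.

Both $R_p$ and $\widehat R_p$ are $K$-Lipschitz in $f$. Passing to an $\varepsilon$-net of $\mathcal F$, we obtain
$$\mathbb E\Gamma_p\le2K\varepsilon+K\sqrt{2(1+H(\varepsilon))/N}+CA.$$
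Since also $\Gamma_p\le K$, part (a) follows.

For (b), put $\widetilde R(f)=\sum_{a<b}r_f(\mathcal D^a,\widehat{\mathcal D}^b)$. Lemma 3.1, applied conditionally to $\{\widehat g^{\,b}_f:f\in\mathcal F\}$, gives
$$\mathbb E\sup_f|\widetilde R(f)-\widehat R_p(f)|\le C(1+\mathcal C)A. \tag{4.2}$$
The variable $\widetilde R(f)$ has mean at least $R_p(f)$ by (4.1), and it has variance factor at most $K^2/N'$. The net argument gives $\mathbb E\sup_f(R_p(f)-\widetilde R(f))_+\le2K\psi(N')$. Adding (4.2) proves (b).

For (c), note that
$$|r_f(\mathcal D^a,\mathcal D^b)-r_f(\mathcal D^a,\widehat{\mathcal D}^b)|\le\sup_{v\in V}\Bigl|\int l(f,v,\cdot)\,d(\mathcal D^b-\widehat{\mathcal D}^b)\Bigr|.$$
The class $\{l(f,v,\cdot):f\in\mathcal F,v\in V\}$ has a uniform $2\varepsilon$-net with at most $\mathcal N(\varepsilon)(1+2\Lambda\operatorname{diam}V/\varepsilon)^d$ elements. Apply Dudley's bound, sum over the pairs, and add (4.2). □

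If $\widehat f$ minimizes $\widehat R_p$ or $U$ over $\mathcal F$, then
$$\mathbb ER_p(\widehat f)\le\inf_{f\in\mathcal F}\mathbb EU(f)+\mathbb E\Gamma_p. \tag{4.3}$$
This is the learning guarantee that a generalization bound provides. The next theorem shows that no other algorithm removes the term $\psi$ from it, even one whose output lies outside $\mathcal F$.

**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Let $J\subseteq\{2,\dots,k\}$ be a nonempty set of rates with a common sample size $n$, the other sample sizes being arbitrary. Put $K_J=\sum_{b\in J}(b-1)$, and suppose that $\psi(|J|n)\ge C_0/\sqrt n$.*

*Then there is a loss, admissible on all of $C(V)$ and satisfying (2.1), such that for every randomized algorithm with output $\widehat f\in C(V)$ there are distributions for which*
$$\mathbb ER_\infty(\widehat f)\ge\inf_{f\in\mathcal F}\mathbb EU(f)+cK_J\,\psi(|J|n).$$
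*For this loss there are also distributions with $\mathbb E\Gamma_p\ge cK_J\,\psi(|J|n)$ for all $p$.*

*Proof of Theorem 4.2.* **The loss.** Put
$$\varepsilon=\psi(|J|n)/2,\qquad m=\lfloor n\varepsilon^2/16\rfloor,\qquad u=\sqrt{m/n}.$$
Choose $C_0$ so large that $m\ge768^2$. Then $\varepsilon/8\le u\le\varepsilon/4\le1/8$, and (3.3) gives $H(\varepsilon)\ge|J|n\varepsilon^2/2$.

A maximal subset of $\mathcal F$ with mutual distances greater than $\varepsilon$ is an $\varepsilon$-net, so it has at least $2^{m|J|}$ elements. Choose that many and index them as $f_\tau$, where $\tau=(\tau_b)_{b\in J}$ and $\tau_b\in\{0,1\}^m$. For $f\in C(V)$, $b\in J$ and $s\in\{0,1\}^m$, define
$$h_\tau(f)=\Bigl(1-\frac{2\|f-f_\tau\|_\infty}{\varepsilon}\Bigr)_+,\qquad A_{b,s}(f)=\frac u{32}-u\max_{\tau:\,\tau_b\ne s}h_\tau(f).$$
At most one $h_\tau(f)$ is nonzero. The function $A_{b,s}$ is bounded by $1/8$ and has Lipschitz constant at most $2u/\varepsilon\le1/2$.

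By Lemma 3.2, choose points $z_{b,s}\in B_1$ and $x_{b,t,\xi}\in B_0$, indexed by $b\in J$, $s,t\in\{0,1\}^m$ and $\xi=\pm1$. Choose also one further point $x_0$ of the separated family in $B_0$. Set
$$l(f,v,v')=\frac12+\sum_{b,s,t,\xi}T_{z_{b,s}}(v)\,T_{x_{b,t,\xi}}(v')\Bigl(A_{b,s}(f)+\frac{\xi(-1)^{\langle s,t\rangle}}4\Bigr).$$
At most one summand is nonzero. Hence $l$ is admissible on $C(V)$. It is Lipschitz in both vertices, so (2.1) holds.

**The distributions.** Fix an index $\sigma=(\sigma_b)_{b\in J}$. Rates outside $J$ are concentrated at $x_0$. For $b\in J$, let
$$\mathcal D^b\{x_{b,t,\xi}\}=2^{-m-1}\Bigl(1-\frac u4\,\xi(-1)^{\langle\sigma_b,t\rangle}\Bigr).$$
All the data lie in $B_0$, so every unperturbed pair has loss $1/2$ and $\widehat R_0\equiv K/2$. Pairs $(a,b)$ with $b\notin J$ have loss $1/2$ under every perturbation. For $b\in J$, orthogonality of characters shows that moving the first vertex to $z_{b,s}$ increases the expected loss by
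$$G_{b,s}(f)=A_{b,s}(f)-\frac u{16}\,\mathbf 1\{s=\sigma_b\}. \tag{4.4}$$

**The function $f_\sigma$ has a small penalty.** For $f=f_\sigma$, the increase (4.4) is $-u/32$ when $s=\sigma_b$ and $-31u/32$ otherwise. Its empirical version $\widehat G_{b,s}$ is a mean of $n$ independent variables with range of length $1/2$. Thus $\mathbb P(\widehat G_{b,s}-G_{b,s}>x)\le e^{-8nx^2}$, and integration gives
$$\mathbb E(\widehat G_{b,s})_+\le n^{-1/2}\exp(-8nG_{b,s}^2).$$
The tents centred in $B_1$ are supported at distance more than $1/3$ from the data. Therefore
$$\mathbb E\lambda^{a,b}(f_\sigma)\le3\,\mathbb E\max_s(\widehat G_{b,s})_+\le\frac{3\,(e^{-m/128}+2^me^{-7m})}{\sqrt n}\le\frac{6u}{\sqrt m}\le\frac u{128}.$$
Summing over the pairs gives
$$\mathbb EU(f_\sigma)\le K/2+K_Ju/128. \tag{4.5}$$

**Every algorithm has a larger risk.** For $f\in C(V)$, let $\tau(f)$ be the index with $h_\tau(f)>0$, or a fixed index if there is none. Then $A_{b,\tau_b(f)}(f)=u/32$ for every $b\in J$. In the pair $(a,b)$, the perturbation may leave rate $a$ in place or move all of it to $z_{b,\tau_b(f)}$. By (4.4),
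$$R_\infty(f)\ge\frac K2+\frac u{32}\sum_{b\in J}(b-1)\,\mathbf 1\{\tau_b(f)\ne\sigma_b\}.$$

Now draw $\sigma$ uniformly and condition on all blocks except $\sigma_b$. The $\chi^2$ divergence of $\mathcal D^b$ from the uniform distribution on its support is $u^2/16$. So the $2^m$ possible laws of the sample have Kullback–Leibler divergence at most $nu^2/16=m/16$ from a common law. Fano's inequality gives $\mathbb P(\tau_b(\widehat f)\ne\sigma_b)\ge1/2$.

Hence $\mathbb ER_\infty(\widehat f)\ge K/2+K_Ju/64$ for some $\sigma$. With (4.5), this yields
$$\mathbb ER_\infty(\widehat f)-\mathbb EU(f_\sigma)\ge K_Ju/128\ge2^{-11}K_J\,\psi(|J|n).$$

For the last assertion, let $\widehat f$ minimize $U$ over the functions $f_\tau$. Then $\Gamma_p\ge R_\infty(\widehat f)-U(f_\sigma)$ by (3.1). □

The two theorems determine the gap for the risk used in [8].

**Corollary 4.3.** *Let $n_1=\dots=n_k=n$. Let $\Delta(\mathcal F,k,n)$ be the supremum of $\mathbb E\Gamma_1$ over all distributions and all admissible losses satisfying (2.1). For every $\mathcal F$, $k\ge2$ and $n\ge1$,*
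$$\Delta(\mathcal F,k,n)\asymp k^2\bigl(\psi(kn)+n^{-1/2}\bigr),$$
*with absolute constants. In particular:*

*(a) For fixed $k$, we have $\Delta(\mathcal F,k,n)=O(n^{-1/2})$ if and only if $\mathcal F$ is finite.*

*(b) $\displaystyle\sup_{\mathcal F:\ \mathcal C(\mathcal F)\le1}\Delta(\mathcal F,k,n)\asymp k^2\bigl((kn)^{-1/4}+n^{-1/2}\bigr)$.*

*Proof of Corollary 4.3.* The upper bound is Theorem 4.1(a). If $\psi(kn)\ge C_0/\sqrt n$, the lower bound is Theorem 4.2 with $J=\{2,\dots,k\}$.

Otherwise it suffices to prove $\Delta\ge cK/\sqrt n$. Take $l(f,v,v')=\min\{1,\|v\|/2\}$, and let every rate be uniform on the origin and a point of norm $2$. Moving the mass at the origin to that point costs $1$, so $R_1=K$. Let $t_a$ be the empirical mass of the origin in rate $a$. Since $l$ is $\frac12$-Lipschitz, the pair $(a,b)$ contributes at most $\min\{1,\frac32-t_a\}$ to $\widehat R_1$. Hence
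$$\mathbb E\Gamma_1\ge\sum_{a<b}\mathbb E(t_a-\tfrac12)_+\ge cK/\sqrt n.$$

For (a), a finite $\mathcal F$ has $\psi(N)\le\sqrt{(1+\log|\mathcal F|)/N}$. Conversely, if $\sqrt n\,\psi(kn)$ is bounded, then $H$ is bounded along a sequence $\varepsilon\to0$, so $\mathcal F$ is finite.

For (b), the upper bound follows from (3.2). For the lower bound, let $m=\lceil\sqrt{kn}\rceil$ and let $\mathcal F$ consist of $2^m$ disjoint tents of height $m^{-1/2}$. Then $H(\varepsilon)=m\log2$ for $\varepsilon<m^{-1/2}$, and $H(\varepsilon)=0$ otherwise. So $\mathcal C\le1$ and $\psi(kn)\ge c(kn)^{-1/4}$. □

By (b), a bounded entropy integral gives the order $k^2n^{-1/2}$ of (3.4) exactly when $k$ is at least of order $n$.

Familiar spaces are affected too. The unit ball of an $m$-dimensional linear space has $\psi(N)\asymp\sqrt{m\log(N/m)/N}$ for $N\ge2m$, so for fixed $k$ the logarithm is necessary. A Hölder ball of smoothness $s$ on $V=4\mathcal B$ has $H(\varepsilon)\asymp\varepsilon^{-d/s}$ for small $\varepsilon$ [9]. Hence $\psi(N)\asymp N^{-s/(2s+d)}$, with constants depending on the ball.

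The loss in Theorem 4.2 was tailored to $\mathcal F$. We next show that the weighted hinge loss already produces the slow rate, at a function whose penalty is zero.

**Theorem 4.4.** *Let $k=2$ and $n_2=n$, with $n_1$ arbitrary. Let $m\ge1$, put $u=\sqrt{m/n}$ and $\varepsilon=2^{11}u$, and assume $\varepsilon\le1/8$. Let $\mathcal F$ consist of Lipschitz functions bounded by $1/2$. Suppose that there are distinct points $y_\omega\in V\setminus2\mathcal B$, $\omega\in\Omega_m$, such that for each $\sigma\in\{\pm1\}^m$ some $f_\sigma\in\mathcal F$ vanishes on $2\mathcal B$ and satisfies $f_\sigma(y_\omega)=\varepsilon\sigma(\omega)$ for all $\omega$.*

*Then there are distributions and a weight $w$, which is $C2^{m/d}$-Lipschitz in its first vertex, with the following property. For the loss (2.2), with probability at least $1-3e^{-m/2048}$, some $f\in\mathcal F$ satisfies*
$$\chi_1(f)=0,\qquad R_\infty(f)\ge\widehat R_0(f)+\frac1{64}\sqrt{\frac mn},\qquad R^{per}(f)\ge\widehat R_0(f)+\frac15 .$$

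*Proof of Theorem 4.4.* Let $\mathcal D^1$ be concentrated at the origin, and let $\mathcal D^2$ be uniform on the points $y_\omega$. By Lemma 3.2, choose points $z_\tau\in B_1$ with tents $T_\tau$, for $\tau\in\Sigma_m$. Choose also disjoint tents $T_\omega$ of height $1$ centred at the $y_\omega$. Put $w_0=1+\varepsilon-u/16$ and $\zeta(v)=\min\{1,(2-\|v\|)_+\}$, and define
$$w(v,v')=\frac{\zeta(v)}2\sum_\omega T_\omega(v')\Bigl(w_0+\sum_\tau T_\tau(v)\bigl(1+\tau(\omega)-w_0\bigr)\Bigr).$$
This weight takes values in $[0,1]$ and has the stated Lipschitz constant.

Work on the event of Lemma 3.3, take $\sigma$ from its second claim, and let $f=f_\sigma$. Write $\widehat g$ for $\widehat g^{\,b}_f$ with $b=2$, and put $M=1+\varepsilon+\varepsilon\widehat P\sigma$. At the origin,
$$4\widehat g(0)=w_0(1+\varepsilon\widehat P\sigma)\ge M-\frac u{16}-2\varepsilon^2u>M-\frac u8 .$$
At the point $z_\tau$,
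$$4\widehat g(z_\tau)=\widehat P\bigl((1+\tau)(1+\varepsilon\sigma)\bigr)=M+\widehat P\tau+\varepsilon\bigl(\widehat P(\tau\sigma)-1\bigr).$$
For $\tau=\sigma$ this is at most $M-u/8$. For $\tau\ne\sigma$ it is at most $M+2u-2\eta\varepsilon+2\varepsilon u\le M-u$, because $2\eta\varepsilon=4u$.

Every value $\widehat g(v)$ is $\zeta(v)$ times a convex combination of $\widehat g(0)$ and some $\widehat g(z_\tau)$. So the origin maximizes $\widehat g$, and $\chi_1(f)=0$.

Since $\widehat P\sigma<0$, we have $\widehat R_0(f)\le w_0/4\le9/32$. Moving the origin to $z_\sigma$ gives
$$R_\infty(f)\ge\frac{1+\varepsilon}4=\frac{w_0}4+\frac u{64}.$$
Finally, for every $\omega$ one of $\tau=\pm(1,\dots,1)$ has $w(z_\tau,y_\omega)=1$. Hence $R^{per}(f)\ge\frac12P(1+\varepsilon\sigma)=\frac12$. □

Thus (3.4) fails by a constant amount, even if $\chi_1$ is multiplied by an arbitrary factor. For the local worst-case risk, the example has the optimal order in two settings.

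**Corollary 4.5.** *Let $k=2$, $n_1=n_2=n$ and $V=4\mathcal B$.*

*(a) Let $d$ and $n$ exceed an absolute constant. There are a convex $\mathcal F$ with $\mathcal C\le1$, a weighted hinge loss that is $C$-Lipschitz in both vertices, and distributions such that, with probability at least $1/2$,*
$$\sup_{f\in\mathcal F}\bigl(R_\infty(f)-U(f)\bigr)\ge c\min\bigl\{\sqrt{d/n},\ n^{-1/4}\bigr\}.$$
*Conversely, if $\mathcal C\le1$ and an admissible loss is $C$-Lipschitz in its first vertex, then $\mathbb E\Gamma_p$ is at most a constant times this minimum.*

*(b) Let $\mathcal F$ be the Hölder ball of radius $1/2$ and smoothness $s\ge1$. For each large $n$ there are a weighted hinge loss and distributions for which the same supremum is at least $cn^{-s/(2s+d)}$ with probability at least $1/2$. Here $c$ depends on $s$, $d$ and the norm, and the order is optimal.*

*Proof of Corollary 4.5.* For (a), let $m=\min\{d,\lfloor c_1\sqrt n\rfloor\}$, where $c_1$ is a small absolute constant, and let $\varepsilon=2^{11}\sqrt{m/n}$. By Lemma 3.2, place the $2m$ points $y_\omega$ and their tents near a point of norm $3$. Take
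$$\mathcal F=\Bigl\{\sum_\omega t_\omega T_\omega:\ |t_\omega|\le\varepsilon\Bigr\}.$$
Then $\mathcal N(x)\le\lceil\varepsilon/x\rceil^{2m}$, so $\mathcal C\le C\varepsilon\sqrt m\le1$. Since $2m\le2^m\le2^d$, all tents in the construction are $32$-Lipschitz. Theorem 4.4 gives the lower bound. The converse follows from Theorem 4.1(a), Theorem 4.1(c) and (3.2).

For (b), the Hölder ball contains every signed sum of $2m$ disjoint smooth bumps outside $2\mathcal B$, of radius $cm^{-1/d}$ and height at most $c'm^{-s/d}$. This allows the height $2^{11}\sqrt{m/n}$ when $m=\lfloor c''n^{d/(2s+d)}\rfloor$ and $c''$ is small. Apply Theorem 4.4. Optimality follows from Theorem 4.1(a). □

So far the examples have depended on $n$. The last theorem shows that (3.4) cannot be rescued by a constant depending on the problem, even with $R_\infty$ on the left.

**Theorem 4.6.** *Let $k=2$ and $n_1=n_2=n$.*

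*(a) Let $\beta>1/2$ and $V=[-4,4]$. There are a space $\mathcal F$ with $\mathcal C<\infty$, a weighted hinge loss satisfying (2.1), distributions and a constant $c_\beta>0$, all independent of $n$, with the following property. Almost surely, for all large $n$, some $f\in\mathcal F$ satisfies*
$$\chi_1(f)=0,\qquad R_\infty(f)\ge\widehat R_0(f)+c_\beta\,n^{-1/4}(\log n)^{-\beta}.$$

*(b) For every $\mathcal F$ with $\mathcal C<\infty$, every admissible loss, all distributions and every $p$,*
$$\liminf_{n\to\infty}\ n^{1/4}(\log n)^{1/2}\,\mathbb E\Gamma_p=0.$$

*Proof of Theorem 4.6.* In part (a), constants may depend on $\beta$.

**The construction.** Fix $0<\kappa<2\beta-1$. For $j\ge j_0$, with $j_0$ large, put
$$\alpha_j=j^{-\kappa},\qquad m_j=\lceil2^{j/2}j^{2\kappa-2\beta}\rceil,\qquad u_j=\sqrt{m_j/2^j},\qquad\gamma_j=\alpha_ju_j\asymp2^{-j/4}j^{-\beta}.$$
Let $\mathcal D^1$ be concentrated at $0$. Identify $\prod_j\Omega_{m_j}$ homeomorphically with a Cantor subset of $[2,3]$, and let $\mathcal D^2$ be the product of the uniform distributions. Each $\tau\in\Sigma_{m_j}$ is a continuous function of the $j$th coordinate. Extend it to a continuous function $\tau^{(j)}:V\to[-1,1]$.

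Let $I_j=[\frac12+2^{-j-1},\frac12+2^{-j}]$. Choose a Lipschitz function $\pi_j:V\to[0,1]$ that vanishes outside $I_j$ and equals $1$ on its middle third. Inside that middle third, place disjoint tents $T_{j,\tau}$ of height $1$, for $\tau\in\Sigma_{m_j}$. Define
$$w(v,v')=\frac12\exp\Bigl(-\sum_j\alpha_j\pi_j(v)\Bigr)\Bigl(1+\sum_{j,\tau}\alpha_jT_{j,\tau}(v)\,\tau^{(j)}(v')\Bigr),$$
$$f_{j,\sigma}=1-\exp\Bigl((\alpha_j-2\gamma_j)\pi_j+\tfrac{25}{12}\gamma_jT_{j,\sigma}\Bigr)\qquad(\sigma\in\Sigma_{m_j}).$$
Let $\mathcal F$ consist of $0$ and all the $f_{j,\sigma}$. For large $j_0$, these functions are bounded by $1/2$.

**The hypotheses.** We have $0\le w\le1/2$, and $w$ is continuous because $\alpha_j\to0$. Near any $v\ne1/2$ the loss is Lipschitz in its first vertex, uniformly in the second. Near $v=1/2$, each fixed $f\in\mathcal F$ vanishes and $w(\tilde v,v')\le1/2=w(1/2,v')$. Since the loss is bounded, (2.1) holds in both cases.

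Level $j$ of $\mathcal F$ has at most $2^{m_j}$ elements, diameter at most $C\gamma_j$, and norms at most $C\alpha_j$. Hence
$$\mathcal N(x)\le1+\#\{j:C\alpha_j>x\}+\sum_{j:\,C\gamma_j>x}2^{m_j}.$$
For $x\le1$ this gives
$$\sqrt{H(x)}\le C\sqrt{\log(2/x)}+\sum_{j:\,C\gamma_j>x}\sqrt{m_j}.$$
Integrating, we find
$$\mathcal C\le C+C\sum_j\gamma_j\sqrt{m_j}\le C+C\sum_jj^{\kappa-2\beta}<\infty.$$

**The gap.** Given $n$, choose $j$ with $2^j\le n<2^{j+1}$, and apply Lemma 3.3 to the $j$th coordinate of the sample. The failure probabilities are summable in $n$. So almost surely, for all large $n$, we have $\widehat P\tau\le2u_j$ for all $\tau\in\Sigma_{m_j}$, and $\widehat P\sigma\le-u_j/12$ for some $\sigma\in\Sigma_{m_j}$.

Let $f=f_{j,\sigma}$, and write $\widehat g$ as before. Then $\widehat g(0)=1/4$. Outside $I_j$ we have $f=0$, so $\widehat g\le1/4$ there. On $I_j$, the inequality $1+x\le e^x$ gives
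$$4\widehat g\le\exp\Bigl(-2\gamma_j\pi_j+\tfrac{25}{12}\gamma_jT_{j,\sigma}+\alpha_j\sum_\tau T_{j,\tau}\widehat P\tau\Bigr)\le\exp\Bigl(-2\gamma_j\pi_j+2\gamma_j\sum_\tau T_{j,\tau}\Bigr)\le1.$$
Thus $\chi_1(f)=0$ and $\widehat R_0(f)=1/4$. Moving the origin to the centre of $T_{j,\sigma}$ gives
$$R_\infty(f)\ge\tfrac14e^{\gamma_j/12}\ge\tfrac14+\gamma_j/48.$$
This proves (a).

**Proof of (b).** Theorem 4.1(a) gives $\mathbb E\Gamma_p\le C\psi(n)$. If the claim fails, there is $c_1>0$ such that $\varepsilon_n=c_1n^{-1/4}(\log n)^{-1/2}$ is at most $\psi(n)/2$ for all large $n$. By (3.3), for large $n$,
$$\varepsilon_n\sqrt{H(\varepsilon_n)}\ge\frac{c_1^2}{2\log n}.$$
Along $n=16^j$, the intervals $(\varepsilon_n/2,\varepsilon_n]$ are disjoint. The $j$th contributes at least a constant multiple of $1/j$ to the entropy integral, so $\mathcal C=\infty$. This is a contradiction. □

## 5. Conclusion, discussion, and open problem

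For bounded losses that are Lipschitz in the ontology function, and for equal sample sizes, the worst-case generalization gap of the $W_1$ local worst-case risk has order $k^2(\psi(kn)+n^{-1/2})$. The slow term comes from the samples that serve as unperturbed partners. By Theorem 4.1(b), the first rate, which is never a partner, still contributes only order $n_1^{-1/2}$ when the entropy integral is finite.

The examples use losses that depend on the vertices through more than their scores. Suppose instead that $l(f,v,v')=\phi(f(v)-f(v'))$ with $\phi$ Lipschitz. The functions $l(f,v,\cdot)$ are then indexed by $f$ and one bounded real number. When $\mathcal C<\infty$, the proof of Theorem 4.1(c) gives a gap of order $k^2n^{-1/2}$ in every dimension. So the order claimed in [8] for the local worst-case risk is correct for unweighted score losses, and it can fail once pairs carry weights.

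Two questions remain. For unequal sample sizes and growing $k$, the bounds in Theorems 4.1 and 4.2 need not match, and the exact order is unknown. Also, the loss in Theorem 4.2 is not convex in $f$, while Theorem 4.4 concerns the uniform gap and not every algorithm. For convex losses on convex function spaces, we do not know whether some algorithm achieves (4.3) with a remainder of smaller order than $\psi$.
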